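# A SHORT PROOF FOR SYMBOLIC RELAXATIONS OF SIGMOID-LIKE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent verification framework encloses the logistic sigmoid and the hyperbolic tangent between rational functions of adjustable order $k$. Its main result is that these enclosures are sound, nested, and convergent, so that every positive robustness margin is certified at a finite order. We give a simpler proof. All four bounding functions are instances of one formula, whose denominator starts at $1$, possibly falls, and then rises to a limit greater than $1$. Soundness and nesting follow together from this observation. The proof, including the passage to networks, needs no derivative, no remainder formula, and no distinction between the activations. It also removes a hypothesis from the soundness statement. The original formulation needs a few corrections, and we show by example that each is necessary.

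## 1 INTRODUCTION

To certify a neural network (NN) with sigmoid-like activations, a verifier usually replaces each activation by a lower and an upper bound that a solver can handle. Two questions then arise: whether the resulting certificates are correct (soundness), and whether every robust instance receives one (completeness).

Anonymous (2026), henceforth *the source*, obtains such bounds by truncating the exponential series in the denominator of the activation. Its main theorem, stated for the sigmoid as Theorem 4.2 and for $\tanh$ as Theorem 4.3, says that the bounds form nested enclosures. The proof treats four cases. A Lagrange remainder estimate then gives convergence, and four derivative computations give a monotonicity lemma that is used to pass from neurons to networks.

In this paper, we show that most of these steps can be dropped. Our contributions are the following:

1. We prove the main theorem for both activations and both sides by one sign argument. It shows that a bound is sound wherever its denominator is positive, with no further restriction on the order.

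2. We deduce convergence, soundness for networks, and $k$-completeness without the remainder estimate or the monotonicity lemma. The lemma itself follows from the same identity as the main theorem.

3. We identify where the printed statements must be corrected. Apart from these corrections, we prove them under the same or weaker hypotheses.

## 2 Related Work

The closest work is the source. The relaxations are its construction, and its proof already combines two consecutive terms of the exponential series as in Eq. (2) below.

That odd-degree Taylor polynomials lie below the exponential is classical. Paulson (2014) derives it from Taylor's theorem, and Cook (n.d.) from Rolle's theorem. This inequality alone does not give nesting. Daumas et al. (2007) construct nested bounds from the alternating series on $[-1,0)$ and range reduction. Döring et al. (2021, Lemma 4.4), following earlier work, prove that even-degree truncations are positive by locating the sign change of paired terms. Our main argument applies their device to the other parity, and the positivity step in our Lemma 4.4 is their argument.

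Transferring bounds between the sigmoid and $\tanh$ by rescaling is standard (Schweidtmann & Mitsos, 2018). So is propagating bounds through the monotonicity of the exact function (Daumas et al., 2007, Proposition 12). Li et al. (2026) prove soundness and asymptotic completeness for step-function envelopes, with the same layer recursion as in Section 5.

## 3 Preliminaries

**Neural Networks** An NN $f$ with $m$ hidden layers maps an input $z^{(0)}=x$ to $f(x)=y^{(m+1)}$ through

$$y^{(\ell)}=W^{(\ell)}z^{(\ell-1)}+b^{(\ell)}\quad(1\le\ell\le m+1),\qquad z^{(\ell)}=\sigma^{(\ell)}(y^{(\ell)})\quad(1\le\ell\le m).$$

**Sigmoid-Like Activations** Each activation $\sigma$ acts componentwise and is either $\mathrm{sigmoid}(x)=1/(1+e^{-x})$ or $\tanh(x)$. Both are continuous and increasing. Let $\lambda\in\{1,-1\}$ for the sigmoid and $\lambda\in\{2,-2\}$ for $\tanh$, and put $a=\sigma(0)+\lambda/2$. For either sign of $\lambda$,

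$$\sigma(x)=a-\frac{\lambda}{D(x)},\qquad D(x)=1+e^{\lambda x}. \tag{1}$$

**Robustness** Fix a nonempty compact input set $X$, such as a closed $l_p$-ball, and a target class $t$. The *margin* against a class $t'\ne t$ is $\mathcal L=\min_{x\in X}(f_t(x)-f_{t'}(x))$. The NN is *robust* on $X$ if all these margins are positive.

**Exponential Series** Let $E_n(s)=\sum_{0\le i<n}s^i/i!$, so that $E_0=0$. Adding two consecutive terms gives

$$E_{n+2}(s)-E_n(s)=\frac{s^n}{(n+1)!}\,(n+1+s). \tag{2}$$

Beyond $e^s>0$ and $e^{u+v}=e^ue^v$, we use only that $E_n(s)\to e^s$ uniformly on bounded intervals.

## 4 One Relaxation for Sigmoid-Like Activations

We first recall the notion of relaxation. The source requires strict inequalities everywhere, but its bounds equal $\sigma$ at the expansion point $c$, so that point must be excepted.

**Definition 4.1.** Rational functions $\sigma_l(x,k)$ and $\sigma_u(x,k)$, $k\ge k_0$, are *$k$-relaxations* of $\sigma$ on $[x_l,x_u]$ about $c\in[x_l,x_u]$ if they equal $\sigma$ at $c$ and satisfy

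$$\sigma_l(x,k)<\sigma_l(x,k+1)<\sigma(x),\qquad \sigma(x)<\sigma_u(x,k+1)<\sigma_u(x,k)$$

at every other point of the interval. The two sides may have different values of $k_0$.

Truncating $e^{\lambda x}=e^{\lambda c}e^{\lambda(x-c)}$ in Eq. (1) gives

$$R_k(x)=a-\frac{\lambda}{D_k(x)},\qquad D_k(x)=1+e^{\lambda c}E_{2k}\big(\lambda(x-c)\big). \tag{3}$$

These are exactly the four functions in Eqs. (4) and (5) of the source: $R_k$ is $\sigma_l(\cdot,k)$ for $\lambda>0$ and $\sigma_u(\cdot,k)$ for $\lambda<0$. The next theorem therefore covers both of its Theorems 4.2 and 4.3. The results of this section are proved in Appendix A.

**Theorem 4.2** ($k$-relaxations for sigmoid and $\tanh$)**.** *We have $R_k(c)=\sigma(c)$ for all $k\ge1$. Let $x\ne c$ and $k_0\ge1$ satisfy $D_{k_0}(x)>0$.*

*(a) Then $\lambda R_{k_0}(x)<\lambda\sigma(x)$.*

*(b) If also $2k_0+1+\lambda(x-c)>0$, then $D_k(x)>0$ for all $k\ge k_0$, and*

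$$\lambda R_{k_0}(x)<\lambda R_{k_0+1}(x)<\cdots<\lambda\sigma(x).$$

*In particular, Eq. (3) defines $k$-relaxations on any interval $[x_l,x_u]\ni c$ throughout which both conditions hold.*

Table 1 shows that the source's bounds on $k_0$ imply the condition in (b). The condition $D_{k_0}>0$ is the one used in all four of its proofs. Two of its statements misprint the factor $e^{\lambda c}$ in this condition and are false as printed (Appendix B).

| Relaxation | $\lambda$ | $R_k$ | Condition (b) on $[x_l,x_u]$ | Bound stated in the source |
|---|---|---|---|---|
| sigmoid, lower | $1$ | $1-1/D_k$ | $k_0>(c-x_l-1)/2$ | the same |
| sigmoid, upper | $-1$ | $1/D_k$ | $k_0>(x_u-c-1)/2$ | $k_0>x_u-c+1/2$ |
| $\tanh$, lower | $2$ | $1-2/D_k$ | $k_0>c-x_l-1/2$ | the same |
| $\tanh$, upper | $-2$ | $2/D_k-1$ | $k_0>x_u-c-1/2$ | $k_0>x_u-c+1/2$ |

Table 1: The four instances of Eq. (3).

We state convergence in the uniform form that is needed for networks. It also shows that a suitable $k_0$ always exists.

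**Theorem 4.3** (Convergence)**.** *On every compact interval, $D_k\ge1$ for all sufficiently large $k$, and $R_k\to\sigma$ uniformly.*

The last statement is the source's Lemma 4.5. None of our other results depends on it.

**Lemma 4.4.** *For $k\ge1$, the function $R_k$ is strictly increasing on every interval on which $D_k$ has no zero.*

## 5 Verification Guarantees for Neural Networks

**Verification Framework** Give each neuron a fixed expansion point and each of its two relaxations a fixed base order $k_0\ge1$. For a common parameter $k_p\ge0$, use the orders $k=k_0+k_p$. Let $W_+$ and $W_-$ retain the positive and the negative entries of $W$, so that $W=W_++W_-$. Starting from $z_l^{(0)}=z_u^{(0)}=x$, define

$$\begin{aligned}
y_l^{(\ell)}&=W_+^{(\ell)}z_l^{(\ell-1)}+W_-^{(\ell)}z_u^{(\ell-1)}+b^{(\ell)}, & z_l^{(\ell)}&=\sigma_l^{(\ell)}(y_l^{(\ell)},k),\\
y_u^{(\ell)}&=W_+^{(\ell)}z_u^{(\ell-1)}+W_-^{(\ell)}z_l^{(\ell-1)}+b^{(\ell)}, & z_u^{(\ell)}&=\sigma_u^{(\ell)}(y_u^{(\ell)},k).
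\end{aligned} \tag{4}$$

The *relaxed margin* compares the output components $t$ and $t'$:

$$\mathcal L_{k_p}=\inf_{x\in X}\big(y_l^{(m+1,t)}(x)-y_u^{(m+1,t')}(x)\big).$$

This is System (8) of the source with the input kept symbolic, as in its Figure 2.

**Soundness and Completeness** Call $k_p$ *admissible* if every denominator evaluated in Eq. (4) is positive for every $x\in X$. By Theorem 4.2, this holds whenever each relaxation is evaluated inside the interval for which its $k_0$ was chosen, which the source's soundness argument tacitly assumes. Appendix B shows that soundness fails without admissibility, and that completeness fails without the symbolic input.

**Definition 5.1** ($k$-completeness)**.** The framework is *$k$-complete* if $\mathcal L_{k_p}\to\mathcal L$ as $k_p\to\infty$.

**Corollary 5.2.** *Every admissible $k_p$ satisfies $\mathcal L_{k_p}\le\mathcal L$. All sufficiently large $k_p$ are admissible, and the framework is $k$-complete. Hence a robust NN is certified by every sufficiently large $k_p$.*

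*Proof.* We use induction over the layers and omit layer indices.

Let $k_p$ be admissible. If $z_l\le z\le z_u$, as at the input, then the signs of $W_\pm$ give $y_l\le y\le y_u$ in the next layer. Theorem 4.2 and the monotonicity of $\sigma$ continue the induction:

$$\sigma_l(y_l,k)\le\sigma(y_l)\le\sigma(y)\le\sigma(y_u)\le\sigma_u(y_u,k).$$

At the output, $y_l\le f\le y_u$ gives $\mathcal L_{k_p}\le\mathcal L$.

Now let $k_p\to\infty$. Suppose that the denominators met so far are eventually positive on all of $X$, and that $z_l,z_u\to z$ uniformly on $X$. This holds at the input. Since $W_++W_-=W$, we get $y_l,y_u\to y$ uniformly in the next layer. As $y$ is bounded on $X$, all components of $y_l,y,y_u$ eventually lie in one compact interval $J$. By Theorem 4.3, the denominators of this layer are eventually positive too, and componentwise

$$|\sigma_l(y_l,k)-\sigma(y)|\le\sup_J|\sigma_l(\cdot,k)-\sigma|+|\sigma(y_l)-\sigma(y)|\longrightarrow0.$$

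The convergence is uniform on $X$ because $\sigma$ is uniformly continuous on $J$. The same estimate holds for $\sigma_u$, which continues the induction. At the output, the relaxed objective thus converges uniformly to $f_t-f_{t'}$, so its infimum converges to $\mathcal L$. The last claim follows because there are finitely many classes $t'$. □

## 6 Comparison of the Proofs

Table 2 lists what each proof requires.

| Claim | Source | This paper |
|---|---|---|
| Soundness and nesting | four chains of inequalities | one sign change |
| Hypotheses for soundness | positive denominator, bound on the order | positive denominator |
| Convergence | Lagrange remainder | convergence of the series |
| Monotonicity in $x$ | four derivatives and an unproved Taylor inequality | one derivative and Eq. (2) |
| Passage to networks | uses monotonicity of the relaxations | uses monotonicity of $\sigma$ |

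Table 2: Ingredients of the two proofs.

One could instead obtain Theorem 4.2(a) from the classical inequality $E_{2k}(s)<e^s$ for $s\ne0$. That route needs Taylor's or Rolle's theorem, and it still needs Eq. (2) for part (b). Starting the sequence at $D_0=1$ lets Eq. (2) give both parts.

**Concluding Remarks and Limitations** The source's computation for a single bound is already short, and we keep its two-term identity. The simplification consists in using that identity once and removing the other machinery. We claim no new inequality for the exponential. Our results concern exact values of the relaxed margin, and do not address the hybrid algorithm Syrt or its numerical solver.

## 7 Conclusion

The four symbolic relaxations share one form of denominator, whose increments change sign at most once. This gives sound and nested bounds for single neurons. Monotonicity and continuity of the exact activations then give soundness and $k$-completeness for networks.

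## REFERENCES

Anonymous. Verification of sigmoid-like neural networks via symbolic relaxation. Submission to ICLR 2027, 2026.

John D. Cook. Truncated exponential series inequality. Blog post, n.d. URL https://www.johndcook.com/blog/?p=23496.

Marc Daumas, David Lester, and César Muñoz. Verified real number calculations: A library for interval arithmetic. arXiv:0708.3721, 2007.

Hanna Döring, Sabine Jansen, and Kristina Schubert. The method of cumulants for the normal approximation. arXiv:2102.01459, 2021.

Wenxin Li, Wenchao Liu, Anzhe Jiang, Weihao Li, Chuan Wang, Qi Gao, Yin Ma, Hai Wei, and Kai Wen. Exact and asymptotically complete robust verification of neural networks via Ising solvers. arXiv:2603.00408, 2026.

Lawrence C. Paulson. Real-valued special functions: Upper and lower bounds. *Archive of Formal Proofs*, 2014. Theory `Exp_Bounds`, lemma `exp_lower_taylor_even`.

Artur M. Schweidtmann and Alexander Mitsos. Global deterministic optimization with artificial neural networks embedded. arXiv:1801.07114, 2018.

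# A PROOFS

## A.1 Proof of Theorem 4.2

*Proof.* Put $s=\lambda(x-c)$. If $s=0$, then $D_k=D$ for all $k\ge1$. Otherwise, by Eq. (2), the difference $D_{k+1}-D_k$ has the sign of $2k+1+s$. So the sequence $D_0=1,D_1,D_2,\dots$ is nonincreasing up to the first index $k\ge0$ with $2k+1+s>0$, and from that index on it increases strictly to its limit $D>1$. Every term is therefore less than $D$. This gives $0<D_{k_0}<D$, and under the hypothesis of (b),

$$0<D_{k_0}<D_{k_0+1}<\cdots<D.$$

The map $u\mapsto\lambda a-\lambda^2/u$ is strictly increasing for $u>0$. It sends $D_k$ to $\lambda R_k$ and $D$ to $\lambda\sigma$, which proves (a) and (b). □

## A.2 Proof of Theorem 4.3

*Proof.* On a compact interval, $D_k\to D$ uniformly and $\min D>1$. Hence eventually $D_k\ge1$ throughout the interval, and then

$$|R_k-\sigma|=\frac{|\lambda|\,|D-D_k|}{D\,D_k}\le2\,|D-D_k|,$$

which tends to $0$ uniformly. □

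## A.3 Proof of Lemma 4.4

*Proof.* With $s=\lambda(x-c)$, we have $R_k'=\lambda^2e^{\lambda c}E_{2k-1}(s)/D_k^2$. It suffices to show $E_{2k-1}(s)>0$, which is clear for $s\ge0$. For $s<0$ and odd $n$, the difference in Eq. (2) has the sign of $-(n+1+s)$. So the sequence $E_1(s)=1,E_3(s),\dots$ is nondecreasing up to some index and then decreases to $e^s>0$. All its terms are therefore positive. □

# B NECESSITY OF THE CORRECTIONS

The examples below justify each departure from the source's wording. They play no part in the proofs.

**Strictness** Since $R_k(c)=\sigma(c)$ for every $k\ge1$, the strict inequalities fail at $x=c$.

**Lower Bound for $\tanh$** The printed positivity condition omits the factor $e^{2c}$. For $c=1$ on $[1/4,1]$, it gives $k_0=1$, because $1+E_2(2(x-1))=2x>0$. However, $D_1(1/4)=1-e^2/2<0$, so $\sigma_l(1/4,1)>1>\tanh(1/4)$.

**Upper Bound for the Sigmoid** The printed positivity condition has $e^{-2c}$ in place of $e^{-c}$. Let $p=-E_{18}(-8)$. By Eq. (2), $E_{20}(-8)<e^{-8}$ and

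$$p=\frac{11\cdot8^{18}}{19!}-E_{20}(-8)>1.6-e^{-8}>1.$$

Take $c=\ln p$ and the interval $[c,c+8]$. The polynomial $E_{18}$ is increasing by Appendix A.3, so $1+e^{-2c}E_{18}(c-x)\ge1-1/p>0$ on this interval. The printed conditions thus give $k_0=9$. But $D_9(c+8)=0$, so $\sigma_u(\cdot,9)$ has a pole in the interval.

**Admissibility** Let $f_t(x)=\mathrm{sigmoid}(6\,\mathrm{sigmoid}(x)-2)$ and $f_{t'}=1$ on $X=[-3/2,-7/5]$, so that $\mathcal L<0$. Both true pre-activations lie in $[-3/2,0]$. On that interval, $c=0$ gives $k_0=1$ and $\sigma_l(y,1)=1-1/(2+y)$. The relaxed lower pre-activation of the second neuron ranges over $[-8,-6]$, which lies beyond the pole. Hence $\mathcal L_0=1/6>0$, a false certificate.

**Symbolic Input** Read literally, System (8) of the source starts from the two corners of the input box, which amounts to interval propagation. Use two identical hidden neurons to form $f_t(x)=\mathrm{sigmoid}(x)-\mathrm{sigmoid}(x)+1/4$, and let $f_{t'}=0$ and $X=[-1,1]$. Then $\mathcal L=1/4$, whereas the bounds propagated from the corners converge to $1/4+\mathrm{sigmoid}(-1)-\mathrm{sigmoid}(1)<0$. So $k$-completeness fails under that reading.
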